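\documentclass[a4paper,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\tO}{\widetilde O}
\newcommand{\E}{\mathop{\mathbb E}}

\title{Quantum Algorithms for Learning Monotone Read-Once Formulae\\ of Arbitrary Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact learning of monotone read-once AND-OR formulae from quantum membership queries. The formula uses at most $k$ out of $n$ variables and has depth at most $d$. Neither its variables nor its shape are known. The case $d=1$ is combinatorial group testing, whose complexity Belovs showed to be $\Theta(\sqrt k)$.

We prove that, for all $1\le d\le k\le n$, the bounded-error quantum query complexity is $\sqrt{kd}$ up to a factor polylogarithmic in $k$. The bound does not depend on $n$. We also show that, for every monotone read-once formula of polylogarithmic depth, locating its $k$ variables among $n\ge2k$ takes $\sqrt k$ queries, up to the same kind of factor.

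One ingredient is a solution to the dual adversary bound that extends quantum group testing from the OR gate to all monotone read-once formulae. An $m$-bit string can be recovered from $O(\sqrt m\log^4m)$ queries to restrictions of any known such formula on $m$ variables, whatever its depth.
\end{abstract}

\section{Introduction}

In exact learning from membership queries~\cite{Ang}, an algorithm has to identify a Boolean function from a known class by evaluating it at points of its choice. Monotone read-once formulae are one of the basic classes in this model. They are built from AND and OR gates, and each variable occurs at most once. Angluin, Hellerstein and Karpinski~\cite{AHK} showed how to learn them with $O(n^2)$ queries. If the formula has $k$ variables out of $n$, counting shows that a randomised algorithm needs $\Omega(k+k\log\frac nk)$ queries.

These formulae are also central to quantum query complexity. The Grover search evaluates one OR gate on $k$ variables in $O(\sqrt k)$ queries, and a sequence of papers~\cite{FGG,ACRSZ,Rei} extended this bound to every read-once formula. The counterpart of the Grover search for learning is the theorem of Belovs~\cite{Bel} that one hidden OR gate can be learnt in $O(\sqrt k)$ queries. We extend this theorem to all monotone read-once formulae. In contrast to evaluation, the answer depends on the depth.

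\paragraph{The problem and related work}
We are given oracle access to a function $f$ on $n$ variables. It is promised to be a monotone read-once formula with at most $k$ variables and depth at most $d$, where gates have unbounded fan-in. The task is to output the formula.

For $d=1$, this is the group testing problem, studied quantumly by Ambainis and Montanaro~\cite{AM} and resolved in~\cite{Bel}. The latter paper considers more generally the problem $L_h$ of locating the variables of a known symmetric function $h$, and asks about the complexity for other functions. Krivcenko, Nguyen and de Wolf~\cite{KNW} recently settled the case of majority.

The published quantum algorithms for our class that we know of treat special formulae of depth two. Montanaro and Shao~\cite{MS} learn a star with $k$ edges in $O(\sqrt k)$ queries, and a matching, which is an OR of disjoint two-variable ANDs, in about $k^{3/4}$ queries. Ferber and Hardiman~\cite{FH} improved the latter bound to $\sqrt k\,\mathrm{polylog}\,n$. Arbitrary read-once ORs of ANDs have a classical $O(n\log^5n)$-query algorithm~\cite{BHW}. Cornelissen {\em et al.}~\cite{CMPRS} study a different generalisation, in which a hidden string is learnt from equality tests on a restricted family of subsets.

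\paragraph{Our contribution}
Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, is that the bounded-error quantum query complexity of the problem is
\[
\Omega(\sqrt{kd})\qquad\text{and}\qquad O(\sqrt{kd}\;\mathrm{polylog}\,k)
\]
for all $1\le d\le k\le n$. The exponent of the logarithm is an absolute constant. We count only queries, and make no claim about the running time.

Sections~\ref{sec:testing}--\ref{sec:explore} develop the tools. In Section~\ref{sec:testing}, we show that group testing works with any known monotone read-once formula in place of the OR gate. In Section~\ref{sec:minterms}, we find minterms of many unknown formulae at once. In Section~\ref{sec:explore}, we find the part of a formula that surrounds a known maxterm. Finally, in Section~\ref{sec:further}, we show that $L_h$ has complexity $\sqrt k$, up to a polylogarithmic factor, for every monotone read-once $h$ of polylogarithmic depth and $n\ge 2k$.

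\paragraph{Previous techniques}
The classical algorithm~\cite{AHK} reconstructs the formula from minterms and maxterms, and so does ours. The quantum algorithms for matchings~\cite{MS,FH} use group testing as a black box. They fix variables until the oracle becomes an OR gate. This is too slow for deeper formulae. In the balanced binary AND-OR tree, the largest OR or AND gate obtainable by a restriction has $O(\sqrt k)$ variables. Group testing then reads about $k^{1/4}$ bits per query, whereas we need $\sqrt k$.

\paragraph{Our techniques}
We learn the formula from the root down, one level per round. At any moment $f=\varphi(g_1,\dots,g_m)$, where $\varphi$ is known and each $g_v$ can be forced to 0 or to 1.

The first step is to evaluate all of $g_1,\dots,g_m$ on a common input in about $\sqrt m$ queries. We do this with the dual adversary bound. At the leaves of $\varphi$, our vectors are modelled on those in~\cite{Bel}. At the gates, they are combined with the weights familiar from the lower bound for formula evaluation~\cite{BS}. Each gate produces an unwanted cross term, and losing a constant factor per gate would ruin the bound. We average the construction over a random complex parameter for each dyadic interval of variables. After this, a cross term can be cancelled at an additive cost.

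The $g_v$ must share their input, because we do not know which variable belongs to which of them. We therefore need algorithms that treat all unknown variables alike. We slowly rotate every variable from 1 to 0, and use the quantum Zeno effect to keep each $g_v$ true. The irrelevant variables complete the rotation and disappear. Repeating this on random subsets gives minterms.

These ideas lead to about $\sqrt k$ queries per level, and $d\sqrt k$ in total. To get $\sqrt{kd}$, we must avoid paying for the deep part of the formula in every round. We give a minterm search that is expensive only when the minterm it finds cuts off a correspondingly large part of the formula. We also postpone sorting the variables found until their order is needed. As a result, round $t$ costs about $\sqrt{W_t}$, where $\sum_tW_t$ is about $k$, and the Cauchy--Schwarz inequality gives the bound.

\section{Preliminaries}
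\label{sec:prelim}

We identify an input string with the set $S\subseteq[n]$ of its ones. The all-ones matrix is $J$, and the identity matrix is $I$.

\paragraph{Quantum query complexity}
We use the standard oracle model with error probability at most $1/3$. Throughout, $k\ge2$ is the given bound on the number of variables of $f$, and $\tO$ hides a fixed power of $\log k$. \emph{With high probability} means except with probability $k^{-c}$, where the constant $c$ can be made as large as we like. We make only polynomially many such assertions, so we may assume that all of them hold. A bounded-error subroutine that computes a function can be applied coherently with error $k^{-c}$, using majority voting and uncomputation. We treat such subroutines as exact.

\paragraph{Formulation of the problem}
A \emph{formula} always means a monotone read-once AND-OR formula. Unless stated otherwise, it is written so that gates have fan-in at least two and alternate along each path. Its \emph{depth} is the largest number of gates on a path from the root. We use the same letter for a subformula, its top gate and its set of variables. Thus $|g|$ is the number of variables of $g$.

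A restriction of a formula is a formula or a constant. For every non-empty set of its variables, the others can be fixed so that all variables in this set stay relevant.

A \emph{minterm} of $g$ is a minimal set $M$ with $g(M)=1$. A \emph{maxterm} is a minimal set $C$ with $g([n]\setminus C)=0$. A minterm of an AND gate is a union of minterms of all its children, and a minterm of an OR gate is a minterm of one child. The \emph{dual} function $1-g([n]\setminus S)$ exchanges AND with OR, and minterms with maxterms. Each statement below has a dual version.

Let $C$ be a maxterm of $g$. If an AND gate $G$ meets $C$, then exactly one of its children does. We call the AND of the other children a \emph{block} of $(g,C)$, and denote it by $B_G$. The blocks are pairwise disjoint and avoid $C$. By induction on the formula,
\begin{equation}
\label{eqn:blocks}
g(S)=\bigvee_{c\in S\cap C}g^c(S),\qquad\text{where}\qquad g^c=\bigwedge_{\text{AND gates }G\ni c}B_G .
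\end{equation}
Let $\beta(g,C)$ be $|g|$ minus the size of the largest block, or $|g|$ if there are no blocks. For a minterm $M$, the blocks of $(g,M)$ and the number $\beta(g,M)$ are defined dually.

\paragraph{Adversary Bound}
Consider a hidden element $z$ of a finite set, and a finite set of queries $\rho$ with Boolean answers. Let $M$ be a complex matrix indexed by pairs $z,z'$. The norm $\gamma_2(M)$ is the least $t$ such that $M[z,z']=\langle u_z,v_{z'}\rangle$ for vectors of squared norm at most $t$. Similarly, $\nu(M)$ is the least $t$ such that
\[
M[z,z']=\sum_{\rho\text{ distinguishing $z$ and $z'$}}\langle u_{z,\rho},v_{z',\rho}\rangle
\]
for vectors $\bigoplus_\rho u_{z,\rho}$ and $\bigoplus_\rho v_{z,\rho}$ of squared norm at most $t$. Direct sums show that both quantities are convex. Tensor products show that $\nu(M\circ N)\le\nu(M)\gamma_2(N)$ for the entrywise product. A \emph{correlation matrix}, that is, a positive semi-definite matrix with unit diagonal, has $\gamma_2$ norm 1.

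\begin{thm}[\cite{HLS,LMRSS}]
\label{thm:adv}
The element $z$ can be identified in $O(\nu(J-I))$ quantum queries. Conversely, let $\Gamma\neq0$ be a real symmetric matrix with zero diagonal, and let $\Gamma_\rho$ retain only the entries of $\Gamma$ at pairs distinguished by $\rho$. Then $\Omega(\|\Gamma\|/\max_\rho\|\Gamma_\rho\|)$ queries are necessary.
\end{thm}

\section{Group Testing with a Formula}
\label{sec:testing}

Let $h$ be a known formula on $m$ variables, and let $z\in\{0,1\}^m$ be hidden. A query is a string $\rho\in\{0,1,*\}^m$. The answer is $h(\rho[z])$, where $\rho[z]$ is obtained by replacing each star with the corresponding bit of $z$. For the OR function, this is group testing. In this section, we prove the following result.

\begin{thm}
\label{thm:testing}
For every formula $h$, the string $z$ can be found in $O(\sqrt m\log^4(2m))$ quantum queries.
\end{thm}

Assume $m\ge2$. Rewrite $h$ with gates of fan-in two, and number the variables so that each subformula is an interval of $[m]$. In this section, all operations on matrices indexed by $z,z'$ are entrywise. For $D\subseteq[m]$, let $a_D[z,z']$ count the $i\in D$ with $(z_i,z'_i)=(0,1)$, and let $b_D[z,z']$ count those with $(z_i,z'_i)=(1,0)$. Put
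\[
\ell=\lceil\log_2m\rceil+1,\qquad r=\frac{15}{16},\qquad \sigma=\frac1{32\ell},\qquad W=\frac{64\ell^4}{\sigma^2}=O(\ell^6).
\]

A dyadic interval is a subset of $[m]$ of the form $\{j2^i+1,\dots,(j+1)2^i\}$. Each index lies in at most $\ell$ of them, and each interval is a disjoint union of at most $2\ell$ of them. For each dyadic interval $D$, draw an independent complex number $\tau_D$ from the disc $|\tau|\le\sigma$, with density proportional to $(1-|\tau|^2/\sigma^2)^\ell$. For a subformula $G$, define
\[
E_D=\exp\bigl((\tau_D-\sigma)a_D+(\bar\tau_D-\sigma)b_D\bigr),\qquad
K_G=r^{a_G+b_G}\prod_{D\subseteq G}E_D,\qquad A_G=\E K_G .
\]
If $|\zeta|\le1$, then $\zeta^{a_{\{i\}}}\bar\zeta^{\,b_{\{i\}}}$ is a correlation matrix. Hence, so are $E_D$, $K_G$ and their expectations. The purpose of the averaging is the following estimate.

\begin{lem}
\label{lem:cross}
Let $G$ have children $L$ and $R$, and let $X=a_Lb_R+b_La_R$. Then $\gamma_2\bigl(A_G(1-X/W)\bigr)\le1+1/m$.
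\end{lem}

\begin{proof}
Let $y_D=1-|\tau_D|^2/\sigma^2$ and $\xi_D=\ell\bar\tau_D/(\sigma^2y_D)$. The density vanishes on the boundary of the disc, so integration by parts in $\tau_D$ and in $\bar\tau_D$ gives
\[
\E[a_DE_D]=\E[\xi_DE_D]\qquad\text{and}\qquad \E[b_DE_D]=\E[\bar\xi_DE_D].
\]
The variable $y_D$ has density $(\ell+1)y^\ell$ on $[0,1]$. Thus $\E y_D^{-\ell}=\ell+1\le2^\ell$, and $(\E|\xi_D|^\ell)^{1/\ell}\le2\ell/\sigma$.

Partition $L$ into at most $2\ell$ dyadic intervals, and let $\Xi_L$ be the sum of their $\xi_D$. Define $\Xi_R$ similarly, and let $Y=2\,\mathrm{Re}(\Xi_L\bar\Xi_R)/W$. By independence,
\[
A_G(1-X/W)=\E[(1-Y)K_G],\qquad \E Y=0,\qquad (\E|Y|^\ell)^{1/\ell}\le\frac2W\Bigl(\frac{4\ell^2}\sigma\Bigr)^2=\frac12 .
\]
Therefore, the norm is at most $\E|1-Y|=1+2\E\max\{Y-1,0\}\le1+2\E|Y|^\ell\le1+1/m$.
\end{proof}

A \emph{realisation} at $G$ of a $2\times2$ array of matrices $(M^{xy})_{x,y\in\{0,1\}}$ consists of vectors $u^x_z,v^x_z$ with $\langle u^x_z,v^y_{z'}\rangle=M^{xy}[z,z']$. The vectors lie in a direct sum indexed by $\rho\in\{0,1,*\}^G$, and both $u^x_z$ and $v^x_z$ must be supported on those $\rho$ with $G(\rho[z])=x$. The \emph{cost} is the largest squared norm of a vector.

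Realisations can be combined convexly by direct sums. They can be multiplied by a correlation matrix at no cost. Also, $\mathrm{diag}(M,M')$ has a realisation of cost $\max\{\gamma_2(M),\gamma_2(M')\}$, supported on the all-zeroes and the all-ones queries.

\begin{lem}
\label{lem:realise}
For each subformula $G$, there is a number $w_G$ with $W\le w_G\le(4|G|-3)W$ such that
\[
A_G\begin{pmatrix}1&a_G/\sqrt{w_G}\\ b_G/\sqrt{w_G}&1\end{pmatrix}
\]
has a realisation at $G$ of cost at most $(1+1/m)^{|G|-1}$.
\end{lem}

\begin{proof}
For a leaf with hidden bit $z$, take $u^z_z=r|z\rangle+\sqrt{1-r^2}\,|{*}\rangle$, $u^{1-z}_z=|1-z\rangle$, and $v=u$. This realises, at cost 1, the array with $r^{a_G+b_G}$ in place of $A_G$ and $(1-r^2)/r$ in place of $1/\sqrt{w_G}$. Multiply it by $\E E_G$. A convex combination with $\mathrm{diag}(A_G,A_G)$ then gives $w_G=W$.

Let $G=L\vee R$. The AND gate is treated in the same way, with the values 0 and 1 exchanged. Put $w=w_L+w_R$, and combine the vectors of the children as
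\[
u^0=u^0_L\otimes u^0_R,\qquad
u^1=\sqrt{w_L/w}\;u^1_L\otimes u^0_R+\sqrt{w_R/w}\;u^0_L\otimes u^1_R,
\]
and similarly for $v$. The two terms of $u^1$ have disjoint supports, so the cost is at most the product of the two costs. Multiply by $\E E_D$ for each dyadic $D\subseteq G$ contained in neither child. We obtain a realisation of the first of the arrays
\[
A_G\begin{pmatrix}1&a_G/\sqrt w\\ b_G/\sqrt w&1+X/w\end{pmatrix}
\qquad\text{and}\qquad
A_G\begin{pmatrix}1&0\\0&1-X/W\end{pmatrix}.
\]
The second has cost at most $1+1/m$ by Lemma~\ref{lem:cross}. Combine them with weights $w/(w+W)$ and $W/(w+W)$. The terms with $X$ cancel, and the result has the required form with $w_G=(w+W)^2/w\le w+3W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:testing}]
Let $T(m)$ be the largest value of $\nu(J-I)$ over all formulae on $m$ variables. It is finite, since $z$ can be read bit by bit. Let $A=A_h$, and let $H=a_h+b_h$ be the Hamming distance. We bound $\nu(A-I)$ and $\nu(J-A)$ separately. For $S\subseteq[m]$, let $I_S[z,z']$ be 1 if $z$ and $z'$ agree on $S$, and 0 otherwise.

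The vectors $u^0_z+u^1_z$ and $v^0_z+v^1_z$ from Lemma~\ref{lem:realise} show that $\nu(AH)\le2e\sqrt{4Wm}$. Next,
\[
A-I=AH\int_0^1\frac{x^H-I}{x}\,\mathrm dx .
\]
We have $x^H=\E I_S$, where $S$ omits each index independently with probability $x$. Hence $\gamma_2(x^H-I)\le2\min\{1,mx\}$, and the integral has $\gamma_2$ norm at most $2(1+\ln m)$. Thus $\nu(A-I)=O(\sqrt m\,\ell^4)$.

The matrix $K_h$ is a tensor product of $2\times2$ Hermitian matrices with unit diagonal. Each has an off-diagonal entry $\zeta=re^\theta$ with $|\theta|\le2\ell\sigma=1/16$, so $|\zeta-r|\le1/16$. Therefore, each factor is $\frac{15}{16}J$ plus $\frac1{16}$ times a correlation matrix. Expanding the product, we write $A$ as an average of correlation matrices $N$ that depend only on the coordinates in a random set $S$, with $\E|S|=m/16$. We have $J-N=(J-N)(J-I_S)$. Restricting $h$ to $S$ shows that $\nu(J-I_S)\le T(|S|)$. Altogether,
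\[
T(m)\le2\E T(|S|)+O(\sqrt m\,\ell^4).
\]
Let $\kappa=\max_{1\le s\le m}T(s)/\sqrt s$. Apply this inequality for every $s\le m$, and use the concavity of the square root. We get $\kappa\le\kappa/2+O(\ell^4)$, and Theorem~\ref{thm:adv} finishes the proof.
\end{proof}

We shall use the theorem in the following form. Formulae $g_1,\dots,g_m$ on disjoint sets of variables of $f$ form a \emph{controlled} family if, for some known formula $\varphi$ on $m$ variables, the value $\varphi(\rho[g_1(S),\dots,g_m(S)])$ can be computed from $\rho$ and $S$ in $O(1)$ queries to $f$. Subfamilies and duals of controlled families are controlled. A family of functions is \emph{accessible} if the values of any $N$ of them on a common input can be computed coherently in $\tO(\sqrt N)$ queries to $f$.

\begin{cor}
\label{cor:parallel}
A controlled family is accessible. Moreover, suppose that for each $v$ we have an algorithm making $\tO(\sqrt{b_v})$ queries to $g_v$, all on subsets of a known set $V_v\subseteq g_v$, where $1\le b_v=O(k)$ is known. Then all these algorithms can be executed in $\tO\bigl(\sqrt{\sum_vb_v}\bigr)$ queries to $f$.
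\end{cor}

\begin{proof}
The first claim is Theorem~\ref{thm:testing} with $z_v=g_v(S)$. For the second, round each $b_v$ up to a power of two, and run the algorithms with equal $b_v$ in lockstep. One evaluation on the union of their inputs answers a query for each of them.
\end{proof}

\section{Finding Minterms}
\label{sec:minterms}

In this section, we find minterms of unknown formulae. The goal is the following theorem, in which the cost depends on the minterms found.

\begin{thm}
\label{thm:search}
Let $g_1,\dots,g_N$ be an accessible family of formulae on disjoint sets of variables. There is an algorithm that, with high probability, finds numbers $b_j$ and minterms $M_j$ of $g_j$ in $\tO\bigl(\sqrt{\sum_jb_j}\bigr)$ queries. Its last step draws $M_j$ uniformly from a list of minterms, at least half of which satisfy $\beta(g_j,M)\ge b_j/2$.
\end{thm}

The \emph{sensitivity graph} of $g$ joins two inputs if they differ in one variable and have different values. The following fact is known~\cite{BS,ABKRT}.

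\begin{lem}
\label{lem:lambda}
The adjacency matrix of the sensitivity graph of a formula $g$ has norm $\sqrt{|g|}$.
\end{lem}

\begin{proof}
Let $Z_g$ be the submatrix with rows $g^{-1}(1)$ and columns $g^{-1}(0)$. If $g=L\vee R$, then $Z_g^*Z_g=Z_L^*Z_L\otimes I+I\otimes Z_R^*Z_R$, so the squared norms add up. The AND gate is dual.
\end{proof}

The next lemma uses the Zeno effect, as in interaction-free measurement~\cite{KWHZK}. Each small step is made reliable by the fixed-point recursion of Grover~\cite{Gro}, which was used for a similar purpose in~\cite{WA}.

\begin{lem}
\label{lem:zeno}
Let $g_1,\dots,g_N$ be an accessible family of functions on the subsets of a set $R$. Assume that each is a formula or the constant 1. They may share variables. For $1\le s\le k^{O(1)}$, in $\tO(\sqrt{Ns})$ queries one can find $Y\subseteq R$ such that, with high probability:
\begin{itemize}\itemsep0pt
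\item each element of $Y$ is relevant to some $g_j$;
\item $g_j(Y)=1$ whenever $g_j$ has at most $s$ relevant variables and shares none of them with another member of the family.
\end{itemize}
\end{lem}

\begin{proof}
Take one qubit in the state $|1\rangle$ for each element of $R$. Let $T=\lceil\pi\sqrt s\rceil$, and let $U_0$ rotate each qubit towards $|0\rangle$ by the angle $\theta=\pi/(2T)$. Let $\omega=e^{\mathrm i\pi/3}$, and let $\Phi$ multiply $|S\rangle$ by $\omega^{\sum_jg_j(S)}$. Define
\[
U_{i+1}=U_i\Phi U_i^*\Phi U_i .
\]
Choose $i$ with $3^i=\Theta(\log k)$. Apply $U_i$ a total of $T$ times, and measure to get $Y$. This uses fewer than $3^iT$ applications of $\Phi^{\pm1}$.

On a qubit irrelevant to all $g_j$, the operator $U_i$ acts as $U_0$. Such a qubit ends in $|0\rangle$, which proves the first claim.

Let $g_j$ be as in the second claim. All our operators are tensor products between its qubits and the rest, so we consider its qubits only. Let $\Pi$ project onto the inputs with $g_j=1$, and let $Z_i=(I-\Pi)U_i\Pi$. We have $U_0=e^{\theta H}$, where $H$ is a signed adjacency matrix of the cube. The commutator $[H,\Pi]$ is a signed adjacency matrix of the sensitivity graph. By Lemma~\ref{lem:lambda},
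\[
\|Z_0\|\le\|[U_0,\Pi]\|\le\theta\,\|[H,\Pi]\|\le\theta\sqrt s\le1/2 .
\]
Since $\Phi=I+\omega^2\Pi$ and $\omega^4=-\omega$, expanding the recursion gives
\[
Z_{i+1}=\omega Z_i\,(\Pi-\Pi U_i^*\Pi U_i\Pi)=\omega Z_iZ_i^*Z_i .
\]
Thus $\|Z_i\|\le2^{-3^i}$, and the final amplitude on the inputs with $g_j=0$ is at most $T2^{-3^i}$.
\end{proof}

Let $F_1,\dots,F_N$ be formulae on disjoint sets of variables, where we also allow the constant 1. A \emph{pruning subroutine} receives a subfamily and sets $R\subseteq X$ such that all members of the subfamily are true on $X$. It returns $Y$ with $X\setminus R\subseteq Y\subseteq X$. Each element of $Y\cap R$ must be relevant to
\[
S\mapsto F_j\bigl((X\setminus R)\cup S\bigr),\qquad S\subseteq R,
\]
for some member $F_j$. The subroutine also reports the members with $F_j(Y)=0$, and we say that the call \emph{fails} for them. If the family is accessible, Lemma~\ref{lem:zeno} gives a pruning subroutine which, with high probability, does not fail for members with at most $s$ variables.

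\begin{lem}
\label{lem:minterm}
With $O(\log^2k)$ calls to a pruning subroutine, one can find, with high probability, a minterm of each $F_j$ for which no call fails.
\end{lem}

\begin{proof}
Start with $X$ equal to the whole ground set, and repeat the following $O(\log^2k)$ times. Choose a power of two $t\in[1/(4k),k]$ uniformly at random. Put each element of $X$ into $R$ independently with probability $1-e^{-t}$. Call the subroutine, replace $X$ by $Y$, and discard the formulae for which the call fails.

For the analysis, write the formulae with fan-in two. Give each variable in $X$ an independent exponential clock of rate 1, and delete the variable when its clock rings. Let $\Lambda_G$ be the time when a subformula $G$ becomes false, and let $\mu_G(X)=\E\Lambda_G$. This quantity is monotone in $X$. It is 0 if $G(X)=0$, and it lies in $[1/k,k]$ otherwise.

Monotonicity and lack of memory give $\Pr[\Lambda_G>x+y]\le\Pr[\Lambda_G>x]\Pr[\Lambda_G>y]$, a standard inequality in reliability theory~\cite{BP}. Summing a geometric series, we get $\Pr[\Lambda_G\le x]\le x/\mu_G(X)$. Writing $\mu=\mu_G(X)>0$, it follows that, for $t\ge\mu/4$,
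\begin{equation}
\label{eqn:life}
\E\mu_G(X\setminus R)=\mu-\E\min\{\Lambda_G,t\}\le\mu-\int_0^{\mu/4}\Bigl(1-\frac x\mu\Bigr)\mathrm dx\le\frac45\mu .
\end{equation}

Consider any gate $G=G_1\vee G_2$. Its potential is $\min\{\mu_{G_1}(X),\mu_{G_2}(X)\}$, or 0 if its formula has been discarded. The potential never increases. Suppose that $\mu_{G_1}\ge\mu_{G_2}>0$. With probability $\Omega(1/\log k)$, we have $\mu_{G_1}/4\le t\le\mu_{G_1}/2$ and $G_1(X\setminus R)=1$. In this event, no variable of $G$ is relevant to the restriction, so $Y$ agrees with $X\setminus R$ on $G$. Given $t$, the event is independent of $R\cap G_2$, so~\eqref{eqn:life} applies to $G_2$. Hence each iteration multiplies the expected potential by at most $1-\Omega(1/\log k)$.

At the end, with high probability, each OR gate has at most one true child. Then each remaining $F_j$ has a unique minterm $M_j\subseteq X$. A call with $R=X$ now returns a subset of the union of the $M_j$ over the subfamily, and this subset contains $M_j$ unless the call fails for $j$. For each binary digit of the index $j$ and each value of this digit, make such a call on the corresponding subfamily. The intersection of the outputs of the calls that include $j$ is $M_j$.
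\end{proof}

The two lemmas find minterms of $N$ formulae of size at most $s$ in $\tO(\sqrt{Ns})$ queries. To prove Theorem~\ref{thm:search}, we want to try a small $s$ and undo the calls that fail. We cannot undo a call for one formula alone, since its variables are unknown. Instead, we let the formulae advance at their own pace along a common random order of deletions.

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Give each element of $[n]$ an exponential clock of rate 1, and let $X_t$ be the set of elements whose clocks exceed $t$. Let $T=\Theta(\log k)$ be a power of two such that, with high probability, $X_T$ contains no variable of $f$.

A \emph{search} for a formula $g$ has a state $(t,K)$, initially $(0,\emptyset)$. Its \emph{current set} is $X_t\cup K$. We maintain that $g$ is true on the current set, that $K\cap X_t=\emptyset$, and that each minterm inside the current set contains $K$. The search ends when $t=T$, and then $K$ is a minterm.

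The search proceeds in phases $b=1,2,4,\dots$. In phase $b$, let $\Delta$ be a power of two of order $1/(b\log^2k)$, with a small enough constant. A \emph{window} is a dyadic subinterval of $(0,T]$ of length at least $\Delta$. An \emph{attempt} on a window $(t,t']$ applies Lemmas~\ref{lem:zeno} and~\ref{lem:minterm}, with $s=\Theta(b(t'-t)+\log k)$, to the function
\[
S\mapsto g(X_{t'}\cup K\cup S),\qquad S\subseteq X_t\setminus X_{t'} .
\]
If no call fails, we get a minterm $K'$ of this function, and the state becomes $(t',K\cup K')$. This preserves the invariants and shrinks the current set. Otherwise, the state is unchanged. A \emph{move} attempts the windows that start at $t$, from the longest to the shortest, until one succeeds. A phase consists of $O(\log k)$ moves.

\medskip\noindent\emph{Cost.}
Suppose that $N'$ formulae take part in phase $b$. Each set $K$ lies within its own formula, so all attempts on the same window can be made together. Fix a move and a length $w$, and let $N_i$ formulae attempt the $i$th window of this length. By the Cauchy--Schwarz inequality and $1/w=\tO(b)$, these attempts cost
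\begin{equation}
\label{eqn:windows}
\sum_{i=1}^{T/w}\tO\Bigl(\sqrt{N_i(bw+1)}\Bigr)=\tO\Bigl(\sqrt{N'(b+1/w)}\Bigr)=\tO(\sqrt{N'b}).
\end{equation}

\noindent\emph{Progress.}
Fix $g$ and $b$. We define below an event of probability $O(b\Delta)$, in which the search is called \emph{unlucky}. We claim that a lucky search either ends by the end of phase $b$, or is then \emph{committed}, meaning that each minterm $M$ inside its current set has $\beta(g,M)>b$.

We use two observations. First, with high probability, a fixed set of at most $2b$ variables has at most $s$ clocks in each window. Thus an attempt succeeds if its relevant variables lie in such a set. We shall use only polynomially many such sets. Second, let $t''$ be a multiple of $\Delta$. If all attempts on windows inside $(t,t'']$ succeed, then $O(\log k)$ moves reach or pass $t''$.

If $|g|\le2b$, the search therefore ends. In particular, there are at most $L=\lceil\log_2k\rceil+1$ phases. Assume that $|g|>2b$ and that some minterm has $\beta\le b$, since otherwise there is nothing to prove. Then some OR gate $G$ has a child $G'$ with $|G|-|G'|\ge|g|-b$. All such gates contain more than half of the variables, so they lie on one path. Let $G$ be the lowest one. At most $b$ variables of $g$ lie outside $G$. Call a child of $G$ \emph{small} if it has at most $b$ variables, and \emph{large} otherwise.

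A minterm that meets a large child has $\beta>b$. Indeed, its block at $G$ omits that child, its blocks above $G$ omit $G$, and no other gate can have a block of size $|g|-b$ or more. Also, each relevant variable of a future attempt lies in a minterm inside the current set. So the search ends in $O(\log k)$ further moves once all these minterms meet $G$ only within one fixed small child, or not at all.

Let $\tau$ be the time when $G(X_t)$ becomes 0. The search is lucky if:
\begin{itemize}\itemsep0pt
\item[(i)] no variable of $g\setminus G$ has its clock within $\Delta$ of $\tau$, and
\item[(ii)] on $X_{\max\{\tau-\Delta,0\}}$, either exactly one child of $G$ is true, or no small child is true.
\end{itemize}
By independence, (i) fails with probability at most $2b\Delta$. For (ii), let $\tau_1\ge\tau_2$ be the two largest lifetimes of small children, and let $\tau_0$ be the largest lifetime of a large child. Missing values are taken to be 0. If (ii) fails, then $\tau_1-\tau_2\le\Delta$ or $|\tau_1-\tau_0|\le\Delta$. After time $\tau_2$, the last small child has at most $b$ running clocks, so $\Pr[\tau_1-\tau_2\le x]\le bx$. For the same reason, for each fixed $y$,
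\[
\Pr[y\le\tau_1\le y+2\Delta]\le\Pr[\tau_1-\tau_2\le2\Delta]+\Pr[\tau_2<y\le\tau_1\le y+2\Delta]\le4b\Delta .
\]
Since $\tau_0$ is independent of $\tau_1$, condition (ii) fails with probability at most $5b\Delta$.

Now consider a lucky search, and let $t^*$ be the largest multiple of $\Delta$ below $\tau$. In a window that ends by $t^*$, no variable of $G$ is relevant. So, after $O(\log k)$ moves, $t=t^*$ or $t\ge\tau$.

Suppose that $t=t^*$. As $G$ is true on $X_t$, the invariants imply that $K$ avoids $G$. If the only true child of $G$ is small, the search ends. Otherwise, by (ii), all true children are large. If each minterm inside the current set meets $G$, the search is committed. If some minterm avoids $G$, then, by (i), the function for the window $(t^*,t^*+\Delta]$ is the constant 1, and the next move reaches $t\ge\tau$.

Suppose that $t\ge\tau$. If $G$ is false on the current set, the search ends. Otherwise, $K$ meets a child of $G$, and each minterm inside the current set meets this child and no other. The search ends if this child is small, and it is committed if the child is large. This proves the claim.

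\medskip\noindent\emph{Choosing the output.}
Run $q=\Theta(\log^2k)$ searches for each formula, phase by phase, using $q$ independent sets of clocks. Stop working on $g_j$ at the first phase $b_j$ in which at least $q/L$ of its searches end. Such a phase exists by the pigeonhole principle. Output the result of a random one of these searches.

By the choice of $\Delta$, a search is unlucky in some phase with probability at most $1/(4L)$. With high probability, at most $q/(2L)$ searches for $g_j$ are ever unlucky. A lucky search that ends in phase $b_j>1$ was committed after phase $b_j/2$, so its minterm has $\beta>b_j/2$. The case $b_j=1$ is trivial. Finally, $N'b\le\sum_jb_j$ in each phase, so~\eqref{eqn:windows} gives the required cost.
\end{proof}

\section{Exploring a Maxterm}
\label{sec:explore}

Let $g_1,\dots,g_N$ be a controlled family with known maxterms $C_1,\dots,C_N$. To \emph{explore} a pair $(g,C)$ means to find a set $P=\bigcup_GP_G$, where $P_G$ is a minterm of $B_G$ and the union is over all blocks. Only the union has to be found at this point. In this section, we prove the following theorem, and then organise $P$ into chains.

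\begin{thm}
\label{thm:explore}
With high probability, all pairs $(g_v,C_v)$ can be explored in
\[
\tO\Bigl(\sqrt{\textstyle\sum_v\beta(g_v,C_v)+\sum_jb_j}\Bigr)
\]
queries. Here the $b_j$ are the numbers produced by applications of Theorem~\ref{thm:search}. Each application is to an AND of blocks of one pair, no block is used twice, and the minterm found becomes a part of the output.
\end{thm}

First, the functions $g^c$ from~\eqref{eqn:blocks}, for $c\in\bigcup_vC_v$, form an accessible family. Indeed, let $U\subseteq\bigcup_vC_v$. Keep the formulae whose maxterms meet $U$, and substitute $\bigvee_{c\in U\cap C_v}z_c$ for the $v$th variable of $\varphi$, where $z_c=g^c(S)$. To answer a query $\rho\in\{0,1,*\}^U$ to the resulting formula, force $g_v$ to 1 if $\rho_c=1$ for some $c\in C_v$. Evaluate the other $g_v$ on $(S\setminus\bigcup_vC_v)\cup\{c:\rho_c=*\}$. This is correct by~\eqref{eqn:blocks}, so Theorem~\ref{thm:testing} applies.

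When we know a minterm of an AND of blocks, we may fix its variables to 1. We then call these blocks \emph{resolved} and delete them from all $g^c$. For $U_v\subseteq C_v$, let $F_v=\bigwedge_{c\in U_v}g^c$. This is an AND of unresolved blocks, hence a formula or the constant 1. It is too expensive to evaluate at each step of Lemma~\ref{lem:zeno}, and different $g^c$ may share variables. We deal with both problems by sampling.

\begin{lem}
\label{lem:prune}
Assume $|C_v|\le b=O(k)$ for all $v$. There is a pruning subroutine for $F_1,\dots,F_N$ that makes $\tO(\sqrt{Nb})$ queries. When it fails for $v$, it names a random \emph{witness} $c\in U_v$ with $g^c$ non-constant. With high probability:
\begin{itemize}\itemsep0pt
\item[(a)] if $|F_v|\le b$, it does not fail for $v$;
\item[(b)] if $|F_v|-|B_{G^*}|\le b$ for a block $B_{G^*}$ of $F_v$, and it fails for $v$, then the witness is drawn from a distribution that gives $G^*$ probability at least $1/32$.
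\end{itemize}
\end{lem}

\begin{proof}
Start with $Y=X\setminus R$, and perform $O(\log^3k)$ iterations of the following. Find the \emph{pending} elements, that is, the $c\in\bigcup_vU_v$ with $g^c(Y)=0$. If $U_v$ has $p>0$ pending elements, choose $i\in\{0,\dots,\lceil\log_2p\rceil\}$ uniformly, and sample each of them with probability $2^{-i-1}$. Let $s_v$ be $2^{i+1}b/p$ rounded up to a power of two. For each $s$, apply Lemma~\ref{lem:zeno} to the functions $S\mapsto g^c(Y\cup S)$ on subsets of $X\setminus Y$, for the sampled elements of all $v$ with $s_v=s$. Add the outputs to $Y$. The witness is a random pending element of a random iteration.

With high probability, the number of sampled elements of $U_v$ times $s_v$ is $\tO(b)$, which gives the cost. An element added to $Y$ is relevant to a block of some $F_v$ on the inputs between $X\setminus R$ and $X$. The other blocks are disjoint from this one and true on $X$, so the element is relevant to $F_v$ on these inputs as well. Hence this is a pruning subroutine.

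Fix $v$. We prove both claims together, taking $G^*=\emptyset$ in case (a). Call a gate $G$ \emph{open} if $B_G$ is a block of $F_v$ and $B_G(Y)=0$. A \emph{cluster} is a maximal open gate. The clusters partition the pending elements, and the restricted functions from different clusters share no variables. Let
\[
\Psi=\sum_{c\text{ pending}}\bigl(1+\log_2\ell(c)\bigr),
\]
where $\ell(c)$ is the number of pending elements in the cluster of $c$. The quantity $\Psi$ never increases.

Call an iteration \emph{favourable} if at most $p/16$ pending elements lie in $G^*$. Call a cluster with $\ell$ pending elements \emph{good} if at most $\ell/4$ of them lie in $G^*$, and the blocks of $F_v$ inside it, other than $B_{G^*}$, have at most $2b\ell/p$ variables in total. In a favourable iteration, the clusters violating these two conditions contain at most $p/4$ and $p/2$ pending elements, respectively. So good clusters contain at least $p/4$.

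Consider a good cluster. With probability $\Omega(1/\log k)$ we have $\ell\le2^i<2\ell$. Then, with probability at least $1/8$, exactly one element $c$ of the cluster is sampled, and it is uniformly distributed. The open gates of the cluster with more than $\ell/2$ pending elements lie on one path. With probability at least $1/4$, the element $c$ lies in the lowest of them and outside $G^*$. In this case, its function has at most $s_v$ relevant variables and shares none. By Lemma~\ref{lem:zeno}, all gates containing $c$ cease to be open, so $\Psi$ drops by at least $\ell$.

Thus a favourable iteration decreases $\Psi$ by $\Omega(p/\log k)=\Omega(\Psi/\log^2k)$ in expectation. With high probability, $O(\log^3k)$ favourable iterations make $\Psi=0$. We perform twice that number of iterations. So, if the call fails, at least half of the iterations are unfavourable. This is impossible in case (a), and it gives the bound $1/32$ in case (b).
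\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explore}]
Take $U_v=C_v$. For $b=1,2,4,\dots$, repeat the following $O(\log k)$ times on all unfinished $v$ with $|C_v|\le b$. Run Lemma~\ref{lem:minterm} with the subroutine from Lemma~\ref{lem:prune}. If no call fails for $v$, we get a minterm of the AND of its unresolved blocks, and $v$ is finished. Otherwise, take the witness $c$ of the first failed call. Find a minterm of $g^c$ by Theorem~\ref{thm:search}, for all such $v$ together, and resolve the blocks of $g^c$.

Let $B_{G^*}$ be the largest block of $(g_v,C_v)$, and let $b\ge\beta(g_v,C_v)$. Then $|C_v|\le b$, and the other blocks have at most $b$ variables in total. By (b), each unsuccessful repetition resolves $B_{G^*}$ with probability at least $1/32$, if it is not resolved already. Once it is resolved, or if there are no blocks, (a) applies. So $v$ is finished at some $b\le2\beta(g_v,C_v)$. There are $O(\log^2k)$ repetitions in total, and the bound follows.
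\end{proof}

Let $(g,C)$ be explored. We say that a variable of $P_G$ is \emph{above} each element of $C\cap G$. Order $C$ uniformly at random. The \emph{leader} of an AND gate $G$ meeting $C$ is the first element of $C\cap G$.

The \emph{chain} of $c\in C$ consists of the gates $G_1\supset\dots\supset G_r$ led by $c$. These are the $r\ge0$ lowest AND gates containing $c$. The \emph{head} of $c$ is $G_1$, or the leaf $c$ if $r=0$. Write $P_i=P_{G_i}$. Let $H_i$ consist of those $u\in C$ for which $G_i$ is the lowest AND gate that contains $u$ and is not led by $u$. We also add $c$ to $H_r$. The pair $(P_i,H_i)$ is the $i$th \emph{level} of the chain. With $G_{r+1}=c$, we have
\begin{equation}
\label{eqn:level}
G_i=B_{G_i}\wedge\Bigl(G_{i+1}\vee\bigvee_{u\in H_i\setminus\{c\}}\mathrm{head}(u)\Bigr).
\end{equation}
Since gates alternate, all $P_i$ and $H_i$ are non-empty. A variable of $P_i$ is above an element of $H_j$ if and only if $i\le j$. Finally, call $u\in C$ a \emph{top} element if it leads all AND gates containing it. The formula $g$ is the OR of the heads of the top elements.

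\begin{lem}
\label{lem:chains}
With high probability, $\tO(\sqrt{|C|+|P|})$ queries to $g$ on subsets of $C\cup P$ suffice to find the top elements, and the sets $\bigcup_iP_i$ and $\bigcup_iH_i$ of each chain.
\end{lem}

\begin{proof}
Fix all variables outside $C\cup P$ to 0. Each block becomes the AND of $P_G$. Within the stated cost, we can perform two operations. Given $U\subseteq C$, Lemma~\ref{lem:prune} with $X=R=P$ finds the variables above some element of $U$. Given $S\subseteq P$, evaluating all $g^c$ on $P\setminus S$ finds the elements of $C$ that have a variable of $S$ above them.

We use a standard fact about non-adaptive group testing. Take $O(\log^2k)$ random subsets, of density $\Theta(1/\log k)$, of a universe of size at most $k$. With high probability, a fixed set of size $O(\log k)$ is the complement of the union of those subsets that miss it.

Let $C^{(j)}$ consist of the first $2^j$ elements of $C$, or all of $C$ if there are fewer. With high probability, the first $C^{(j)}$ that meets a gate $G$ contains $O(\log k)$ of its elements. Indeed, if it contains $x$ of them, they all avoid $C^{(j-1)}$ with probability at most $2^{-x}$. Apply the first operation to random subsets of each $C^{(j)}$, as in the fact. For each $a\in P_G$, we learn which subsets miss $G$. The first element of $C$ that lies in none of these is the leader of $G$. This assigns each variable of $P$ to its chain.

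For $u\in C$, let $Z(u)$ be the set of leaders of the AND gates containing $u$. List $C$ in the order in which its elements appear as we ascend from $u$. Each element of $Z(u)$ is a record minimum of this list in the random order, so $|Z(u)|=O(\log k)$ with high probability. For $U\subseteq C$, apply the second operation to the variables of the chains of $U$. This tells us, for all $u$ at once, whether $Z(u)$ meets $U$. By the fact, we recover all the sets $Z(u)$. If $Z(u)\setminus\{u\}$ is empty, $u$ is a top element. Otherwise, $u$ belongs to a set $H_i$ of the chain of the last element of $Z(u)\setminus\{u\}$.
\end{proof}

\section{Formulae of Arbitrary Depth}
\label{sec:main}

In this section, we prove the main result.

\begin{thm}
\label{thm:main}
Let $1\le d\le k\le n$ and $k\ge2$. The bounded-error quantum query complexity of exactly learning a monotone read-once formula of depth at most $d$, on at most $k$ out of $n$ variables, is $\Omega(\sqrt{kd})$ and $\tO(\sqrt{kd})$.
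\end{thm}

We start with the lower bound. For $d<8$, it follows from the lower bound for group testing~\cite{AM}. Otherwise, let $r=\lfloor d/8\rfloor$ and $b=\lfloor(k-1)/r\rfloor-2\ge k/(2r)$. Take known disjoint sets $D_1,\dots,D_r$ of $b$ variables each, and further known variables $x_j$, $y_j$ and $f_{r+1}$. For hidden subsets $A_j\subseteq D_j$, let $f=f_1$, where
\[
f_j=\mathrm{OR}(A_j)\vee\Bigl(x_j\wedge\bigl(\mathrm{OR}(D_j\setminus A_j)\vee(y_j\wedge f_{j+1})\bigr)\Bigr).
\]
This formula has at most $k$ variables and depth at most $4r$, and it determines the sets $A_j$.

Given a query $S$, let $j$ be the first index such that $S$ meets $D_j$ or omits $x_j$ or $y_j$. If there is no such index, or if $x_j\in S$, the answer does not depend on the hidden sets. Otherwise, it tells whether $S$ meets $A_j$. Let $\Gamma$ be the adjacency matrix of the cube on the $rb$ hidden bits. Then $\|\Gamma\|=rb$, whereas $\Gamma_S$ is the adjacency matrix of a disjoint union of stars with at most $b$ edges each. Theorem~\ref{thm:adv} gives the lower bound $\Omega(r\sqrt b)=\Omega(\sqrt{kd})$.

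The rest of the section is devoted to the upper bound. It remains to separate the levels of a chain. We do this by quicksort, executed only as far as is needed to get the next level~\cite{PN}. A \emph{segment} is a run of consecutive levels. We know it only through the unions $P'$ and $H'$ of its sets $P_i$ and $H_i$. Its \emph{size} is $|P'|+|H'|$.

\begin{lem}
\label{lem:pivot}
Let $G$ be a gate of a chain, with $(C\cup P)\cap G$ known. Consider a segment of this chain inside $G$, and an element $u\in H'$ in an unknown level $j$. With high probability, $\tO(\sqrt{|P'|+|H'|})$ queries to $G$, on known variables, split the segment into the levels before $j$, the level $j$, and the levels after $j$.
\end{lem}

\begin{proof}
For $S\subseteq P'$ and $U\subseteq H'$, query $G$ on $((P\cap G)\setminus S)\cup U$. By~\eqref{eqn:blocks}, this tests whether some element of $U$ has no variable of $S$ above it. Thus group testing~\cite{Bel} finds, within the stated cost, all variables of $P'$ above a given element. It also finds all elements of $H'$ that have no variable of a given set $S$ above them.

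We use subscripts for ranges of levels within the segment. The first operation, applied to $u$, gives $P'_{\le j}$. The second, applied to $P'_{>j}$, gives $H'_{\le j}$.

Next, we find a variable of level $j$ in the manner of quantum minimum finding~\cite{DH}. Take $a\in P'_{\le j}$, of level $i$, say. The second operation gives $H'_{<i}$. A variable $a'$ has level greater than $i$ if and only if it fails to be above some element of $H'_{\ge i}$, which is tested by one query. Use the Grover search~\cite{BBHT} to replace $a$ by a uniformly random such $a'\in P'_{\le j}$. Each step halves the number of candidates with probability at least $1/2$. So $O(\log k)$ steps reach level $j$ with high probability, and we obtain $H'_{<j}$.

If $H'_{<j}$ is empty, so is $P'_{<j}$. Otherwise, take a random element of $H'_{<j}$, of level $i$, and compute $P'_{\le i}$ and $H'_{\le i}$ as we did for $u$. Repeat with a random element of $H'_{<j}\setminus H'_{\le i}$ until this set is empty. After $O(\log k)$ steps, with high probability, we have $P'_{<j}$.
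\end{proof}

\paragraph{The algorithm}
We maintain a representation $f=\varphi(g_1,\dots,g_m)$ with $\varphi$ known. Each $g_v$ is a subformula of $f$, called a \emph{node}. A node is either a known variable, or a gate $G_i$ of a chain. In the latter case, the levels $i,\dots,r$ of the chain are stored as a list of segments, some of which are marked as single levels. An AND node comes from exploring a maxterm, and an OR node comes from the dual procedure of exploring a minterm. We describe the steps for AND nodes. The OR nodes are treated dually.

For an AND node $G_i$ in the chain of $c$, we know the minterm $\{c\}\cup P_i\cup\dots\cup P_r$. By following the chains of the elements of $H_i,\dots,H_r$ recursively, we also know the maxterm $C\cap G_i$ and the set $P\cap G_i$. Hence each node can be forced to either value, and the nodes form a controlled family.

To start, find a maxterm of $f$ by the duals of Lemmas~\ref{lem:zeno} and~\ref{lem:minterm}, with $s=k$. Explore it and apply Lemma~\ref{lem:chains}. The first nodes are the heads of the top elements. Each chain is initially stored as one unmarked segment. Then repeat the following \emph{round}, for all AND nodes together and then for all OR nodes together, until each node is a variable.

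\begin{enumerate}
\item While the first segment of the node $G_i$ is unmarked, choose a uniformly random element of its set $H'$, split the segment by Lemma~\ref{lem:pivot}, and mark the middle part. We now know $P_i$ and $H_i$.
\item Explore the minterm $P_i$ of the block $B_{G_i}$ by the dual of Theorem~\ref{thm:explore}, and apply the dual of Lemma~\ref{lem:chains}. This writes $B_{G_i}$ as an AND of heads.
\item Substitute this expression into~\eqref{eqn:level}, and substitute the result for $G_i$ in $\varphi$. The heads and $G_{i+1}$ are the new nodes.
\end{enumerate}

The blocks in step 2 form a controlled family. Indeed, each $G_i$ can be forced to either value, and it equals $B_{G_i}$ once the known minterm of $G_{i+1}$ is fixed to 1. Lemmas~\ref{lem:chains} and~\ref{lem:pivot} use only known variables, so we run them for all nodes together by Corollary~\ref{cor:parallel}. The new nodes lie strictly below the old one in the tree of $f$. Therefore, after at most $d$ rounds, $\varphi$ is a formula for $f$.

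\paragraph{Analysis}
The explored pairs form a tree. The children of $(g,C)$ are the pairs $(B_G,P_G)$, and dually for minterms. Let $\eta(g)$ be $|g|$ minus the size of its largest grandchild, or $|g|$ if it has none. We claim that
\begin{equation}
\label{eqn:charge}
\sum_g\eta(g)\le2k(1+\log_2k).
\end{equation}
Consider only the even, or only the odd, generations. A variable counted in $\eta(g)$ lies either in no grandchild, or in a grandchild of size at most $|g|/2$. The first case happens once for each variable, and the second at most $\log_2k$ times. This proves~\eqref{eqn:charge}.

Each cost is charged to this sum. First, a grandchild lies inside a block and avoids $C\cup P$. Hence both $\beta(g,C)$ and $|C|+|P|$ are at most $\eta(g)$.

Second, consider the formulae $F$ to which Theorem~\ref{thm:search} is applied while $(g,C)$ is explored, and their minterms $M$. The formulae are disjoint, and the blocks of $(F,M)$ are exactly the grandchildren of $g$ inside $F$. So $\beta(F,M)$ is at most the number of variables of $F$ outside the largest grandchild, and these numbers sum to at most $\eta(g)$. Conditioned on everything before the choice of $M$, Theorem~\ref{thm:search} gives $b_j\le4\E\beta(F,M)$. By~\eqref{eqn:charge}, the sum of all $b_j$ in the algorithm has expectation $O(k\log k)$. Here we stop counting if a high-probability assertion is violated. The bound still applies, since a partial tree of explorations can be completed arbitrarily.

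Third, a split in step 1 has probability at least $1/2$ of leaving at most three quarters of $H'$ in each unmarked part. So, with high probability, each level takes part in $O(\log k)$ splits during the whole algorithm. In particular, step 1 has $O(\log k)$ iterations in each round. An element of $C$ occurs in at most two chains of its exploration, so the total size of all segments split is $O(\log k)\sum_g\eta(g)$.

Let $W_t$ be the sum, over round $t$, of the numbers $\beta(g,C)$, $|C|+|P|$ and $b_j$, their dual counterparts, and the sizes of the segments split. We count the initial exploration as round 0. We have shown that $\E\sum_tW_t=\tO(k)$. By Theorem~\ref{thm:explore} and Corollary~\ref{cor:parallel}, round $t$ makes $\tO(\sqrt{W_t})$ queries. The total is
\[
\tO(\sqrt k)+\sum_{t=0}^d\tO\bigl(\sqrt{W_t}\bigr)=\tO\biggl(\sqrt k+\sqrt{(d+1)\sum\nolimits_tW_t}\biggr).
\]
By Markov's inequality, this is $\tO(\sqrt{kd})$ with probability at least $9/10$. We abort the algorithm if it exceeds this bound. This proves Theorem~\ref{thm:main}.

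\section{Further Observations}
\label{sec:further}

The lower bound in Theorem~\ref{thm:main} concerns the hardest formulae of a given depth. For small depth, all shapes are equally hard. For a known formula $h$ on $k$ variables, let $L_h^n$ be the following version of the problem from~\cite{Bel}. Given oracle access to $h(x_{\pi(1)},\dots,x_{\pi(k)})$ for a hidden injection $\pi\colon[k]\to[n]$, find the image of $\pi$.

\begin{cor}
Let $h$ be a monotone read-once formula of depth $d$ on $k\ge2$ variables, and let $n\ge2k$. The quantum query complexity of $L_h^n$ is $\Omega(\sqrt k)$ and $\tO(\sqrt{kd})$. In particular, it is $\sqrt k$ up to a polylogarithmic factor if $d$ is polylogarithmic in $k$.
\end{cor}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, let $\pi(i)=2i-z_i$ for a hidden $z\in\{0,1\}^k$. A query evaluates $h$ with its $i$th variable replaced by 0, 1, $z_i$ or $1-z_i$. Let $\Gamma$ be the adjacency matrix of the cube. Then $\|\Gamma\|=k$, and $\|\Gamma_S\|\le\sqrt k$ for each query $S$ by Lemma~\ref{lem:lambda}.
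\end{proof}

The same matrix shows that Theorem~\ref{thm:testing} is tight for every $h$, up to its logarithmic factor.

Neither monotonicity nor the read-once condition can be dropped from Theorem~\ref{thm:main}, as the standard hard instances from~\cite{Ang} show. A conjunction of $k$ literals with unknown signs hides one point out of $2^k$. A monotone read-twice formula $x_1y_1\vee\dots\vee x_my_m\vee T$, where the term $T$ contains one variable from each pair, hides one out of $2^m$. Both are instances of unstructured search, and require exponentially many quantum queries~\cite{BBHT}.

\section{Discussion}

We have determined the quantum query complexity of learning monotone read-once formulae, as a function of their size and depth, up to a polylogarithmic factor. This factor is large, and we have not tried to reduce it. For formula evaluation, the extra factors were eventually removed by the adversary bound~\cite{Rei}. Can every formula be learnt in $O(\sqrt{kd})$ queries? Also, Theorem~\ref{thm:testing} goes through a generic conversion of the adversary bound into an algorithm, and we do not know a time-efficient implementation.

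Another open problem is the complexity of $L_h^n$ for an individual deep formula $h$, which we only place between $\sqrt k$ and $\sqrt{kd}$. Finally, a single majority gate can be learnt in $O(\log k)$ queries~\cite{KNW}. What is the complexity for read-once formulae that also have threshold gates?

\begin{thebibliography}{99}\itemsep0pt

\bibitem{ABKRT} S.~Aaronson, S.~Ben-David, R.~Kothari, S.~Rao, and A.~Tal. Degree vs.\ approximate degree and quantum implications of Huang's sensitivity theorem. In {\em Proc.\ of 53rd ACM STOC}, 2021.

\bibitem{ACRSZ} A.~Ambainis, A.~M. Childs, B.~W. Reichardt, R.~\v{S}palek, and S.~Zhang. Any AND-OR formula of size $N$ can be evaluated in time $N^{1/2+o(1)}$ on a quantum computer. {\em SIAM Journal on Computing}, 39(6):2513--2530, 2010.

\bibitem{AM} A.~Ambainis and A.~Montanaro. Quantum algorithms for search with wildcards and combinatorial group testing. {\em Quantum Information \& Computation}, 14(5\&6):439--453, 2014.

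\bibitem{Ang} D.~Angluin. Queries and concept learning. {\em Machine Learning}, 2(4):319--342, 1988.

\bibitem{AHK} D.~Angluin, L.~Hellerstein, and M.~Karpinski. Learning read-once formulas with queries. {\em Journal of the ACM}, 40(1):185--210, 1993.

\bibitem{BHW} E.~Balkanski, O.~Hanguir, and S.~Wang. Learning low degree hypergraphs. arXiv:2202.09989, 2022.

\bibitem{BP} R.~E. Barlow and F.~Proschan. {\em Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.

\bibitem{BS} H.~Barnum and M.~Saks. A lower bound on the quantum query complexity of read-once functions. {\em Journal of Computer and System Sciences}, 69(2):244--258, 2004.

\bibitem{Bel} A.~Belovs. Quantum algorithms for learning symmetric juntas via the adversary bound. {\em Computational Complexity}, 24(2):255--293, 2015. arXiv:1311.6777.

\bibitem{BBHT} M.~Boyer, G.~Brassard, P.~H{\o}yer, and A.~Tapp. Tight bounds on quantum searching. {\em Fortschritte der Physik}, 46:493--505, 1998.

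\bibitem{CMPRS} A.~Cornelissen, N.~S. Mande, S.~Patro, N.~Raja, and S.~Sanyal. Quantum search with generalized wildcards. arXiv:2511.04669, 2025.

\bibitem{DH} C.~D\"urr and P.~H{\o}yer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.

\bibitem{FGG} E.~Farhi, J.~Goldstone, and S.~Gutmann. A quantum algorithm for the Hamiltonian NAND tree. {\em Theory of Computing}, 4:169--190, 2008.

\bibitem{FH} A.~Ferber and L.~Hardiman. A quantum algorithm for learning a graph of bounded degree. arXiv:2402.18714, 2024.

\bibitem{Gro} L.~K. Grover. Fixed-point quantum search. {\em Physical Review Letters}, 95:150501, 2005.

\bibitem{HLS} P.~H{\o}yer, T.~Lee, and R.~\v{S}palek. Negative weights make adversaries stronger. In {\em Proc.\ of 39th ACM STOC}, pages 526--535, 2007.

\bibitem{KNW} A.~Krivcenko, T.~Nguyen, and R.~de~Wolf. Fast quantum algorithms for learning linear threshold functions. arXiv:2609.40331, 2026.

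\bibitem{KWHZK} P.~Kwiat, H.~Weinfurter, T.~Herzog, A.~Zeilinger, and M.~A. Kasevich. Interaction-free measurement. {\em Physical Review Letters}, 74:4763--4766, 1995.

\bibitem{LMRSS} T.~Lee, R.~Mittal, B.~W. Reichardt, R.~\v{S}palek, and M.~Szegedy. Quantum query complexity of state conversion. In {\em Proc.\ of 52nd IEEE FOCS}, pages 344--353, 2011.

\bibitem{MS} A.~Montanaro and C.~Shao. Quantum algorithms for learning a hidden graph and beyond. arXiv:2011.08611, 2020.

\bibitem{PN} R.~Paredes and G.~Navarro. Optimal incremental sorting. In {\em Proc.\ of 8th ALENEX}, 2006.

\bibitem{Rei} B.~W. Reichardt. Reflections for quantum query algorithms. In {\em Proc.\ of 22nd ACM-SIAM SODA}, pages 560--569, 2011.

\bibitem{WA} P.~Wocjan and A.~Abeyesinghe. Speedup via quantum sampling. {\em Physical Review A}, 78:042336, 2008.

\end{thebibliography}
\end{document}
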